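\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dft}{\operatorname{def}}

\title{Resource Leveling: Approximability under time windows, chains and in-trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-preemptive jobs that must be scheduled so that as much of their resource use as possible fits under a given level. This is the maximization form of the \emph{total overload cost} criterion. It is known to be strongly $NP$-hard under time windows, under chains and under in-trees. We show that these three cases differ sharply in approximability.

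With release and due dates and no precedence constraints, we give a deterministic polynomial-time approximation scheme. It allows arbitrary processing times, consumptions and levels, and any fixed number of resources with arbitrary unit costs.

For one resource, unit processing times and a makespan deadline, chains admit the ratio $1-1/\ee$ and in-trees on $n$ jobs admit a ratio $\Omega(1/\log n)$. Unless $P=NP$, no better constant is possible for chains and no constant at all is possible for in-trees. Both lower bounds hold at level one with consumptions in $\{0,1\}$.
\end{abstract}

\section{Introduction}

An organization usually owns a base amount of each resource and pays for whatever it uses on top of it. When its jobs can be moved in time, it wants a schedule that keeps this extra use small. The extra use is called the total overload cost. Deciding whether it can be zero is $NP$-hard, so approximation ratios are stated for its complement $F$, the resource use that fits under the base level.

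\paragraph{Related works}
Resource leveling has mostly been approached with heuristics and exact exponential methods; see \cite{NZ} and the references in \cite{BBCE}. Bendotti, Brunod Indrigo, Chr\'etienne and Escoffier \cite{BBCE} classified the exact complexity of maximizing $F$. They solve in-trees with unit processing times and unit consumptions by a variant of Hu's algorithm. They prove strong $NP$-hardness for time windows, and deduce it for chains and in-trees by simulating windows with jobs of zero consumption. They close by asking for approximation algorithms for the more realistic problems in their classification.

The approximation schemes we know of require a window common to all jobs, and either unit processing times (Gy\"orgyi and Kis \cite{GK}) or unit consumptions (Bendotti et al.\ \cite{BBCE2}). Still for unit consumptions, \cite{BBCE2} gives a constant ratio for in-trees and excludes an approximation scheme for general precedence graphs. For individual windows on a polynomial horizon, submodular maximization \cite{CCPV} yields the ratio $1-1/\ee$, and we know of no better published guarantee. The same job model has been studied with powers of the load as the cost \cite{LLW}. Its hard-capacity relative is throughput maximization, for which the ratios $4/3+\varepsilon$ \cite{AGTW} and $12/11+\varepsilon$ \cite{CKK} were obtained recently in the unweighted case.

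\paragraph{Contributions}
The first main result is a polynomial-time approximation scheme (PTAS) for time windows, with no restriction on processing times, consumptions or levels, and with any fixed number of resources (Theorem~\ref{th:ptas}). After rounding there are $O(\log n)$ job lengths, and a dynamic program that counts the jobs of each length has superpolynomially many states. We reduce a state to $O(\log n)$ bits in two ways. Short jobs can replace a long one, so all jobs whose windows contain the current interval are summarized by a few monotone sequences. The horizon is also cut so that old windows rarely end inside the current interval, which lets us count their jobs more precisely as they get older.

The second main result is that in-trees admit no constant ratio unless $P=NP$, even with unit processing times, level one and consumptions in $\{0,1\}$ (Theorem~\ref{th:tree}). Thus the problem solved exactly in \cite{BBCE} becomes inapproximable once two consumption values are allowed. Chains of unit-time jobs lie in between, with threshold exactly $1-1/\ee$ (Proposition~\ref{prop:chains} and Theorem~\ref{th:chains}).

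Several ingredients are borrowed. The scheme uses linear grouping \cite{FL}, the enumeration of logarithmically many numbers of logarithmic sum \cite{CK}, a bound on minimal covers by intervals \cite{BBFNS}, and boundary halving as in the construction of tree decompositions \cite{RS}. The algorithm for chains is a standard rounding in the style of \cite{GW}. The lower bounds start from a theorem of Chan \cite{Chan} and use repetition to freeze monotone choices, as in \cite{LMS}. For in-trees we compose a covering problem with itself along a tree, following Halperin and Krauthgamer \cite{HK}. The new difficulty is that a precedence constraint is only an inequality, so it cannot force a job to copy a choice made earlier in the tree.

\paragraph{Outline}
Section~\ref{sec:notations} defines the problems. Section~\ref{sec:ptas} presents the approximation scheme and Section~\ref{sec:further} the algorithms for chains and in-trees. The lower bounds are proved in Section~\ref{sec:hardness}. Sections~\ref{sec:summary} and~\ref{sec:conclusion} collect the results and some open questions.

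\section{Problem description and notations}\label{sec:notations}

There are $k$ resources and a set $J$ of $n\ge2$ jobs. Resource $\rho$ has a level $L_\rho$ and a unit cost $w_\rho$. Job $i$ has a processing time $p_i\ge1$, a consumption $c_{i\rho}\ge0$ of each resource, and a window $[r_i,d_i]$ of length at least $p_i$. All data are integers written in binary. A schedule $x$ runs each job $i$ on an interval $[x_i,x_i+p_i)$ within its window. The \emph{load} $\ell_\rho(\tau)$ is the consumption of resource $\rho$ by the jobs running at date $\tau$. The objective is to maximize
\[
F(x)=\sum_{\rho=1}^k F_\rho(x),\qquad F_\rho(x)=w_\rho\int\min(L_\rho,\ell_\rho(\tau))\,d\tau .
\]
Its optimum is $F^*$. An algorithm has ratio $\alpha$ if it always returns a schedule of value at least $\alpha F^*$.

For $k=1$ we use the three-field notation of \cite{BBCE}. The problem above is $L|r_i,d_i|F$, and $L1$ indicates level one. In problems with precedence constraints all windows are $[0,M]$, which is written $C_{max}\le M$.

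Multiplying $L_\rho$ and all $c_{i\rho}$ by $w_\rho$, we assume $w_\rho=1$. We also assume $c_{i\rho}\le L_\rho$, since capping consumptions at the level does not change $F$. The \emph{volume} of job $i$ is $v_i=p_i\sum_\rho c_{i\rho}$, and $W=\sum_iv_i$. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

A \emph{partial schedule} places only some of the jobs. As a function of a set of placed jobs, each $F_\rho$ is monotone and submodular. In particular, a partial schedule can be completed without loss. Lowering the loads by a total volume $V$ lowers $F$ by at most $V$.

Fractional starting times are harmless. For $\theta\in[0,1)$, the integer schedule $(\lceil x_i-\theta\rceil)_i$ is feasible, and its load at an integer date $\tau$ is the load of $x$ at $\tau+\theta$. Its value, averaged over $\theta$, is therefore $F(x)$, and there are at most $n+1$ such schedules to try.

\section{An approximation scheme for $L|r_i,d_i|F$ with $k$ resources}\label{sec:ptas}

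Throughout this section $k$ is fixed, $K\ge4$ is a fixed integer and $\delta=1/K$. Constants hidden in $O(\cdot)$ may depend on $k$ and $K$. We first make $W$ comparable to $F^*$. We then solve the problem up to an additive error proportional to $\delta W$.

\subsection{Reducing the total volume}

\begin{lemma}\label{lem:kernel}
Let $\rho$ be a resource. In polynomial time, some consumptions $c_{i\rho}$ can be set to zero so that $\sum_ip_ic_{i\rho}\le F^*/\delta^2$ and the new optimum is at least $(1-5\delta)F^*$.
\end{lemma}

\begin{proof}
Build partial schedules $S_1,\dots,S_K$ on disjoint sets of jobs, one after the other. As long as some unused job $i$ has a position that raises $F_\rho(S_a)$ by at least $\delta p_ic_{i\rho}$, add it to $S_a$ in that position. The gain is piecewise linear in the starting time, with $O(n)$ breakpoints, so this takes polynomial time. Each $S_a$ has volume at most $F^*/\delta$ on resource $\rho$. Let $U$ be the set of jobs never used, and set $c_{i\rho}=0$ for $i\in U$. The volume bound follows.

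To bound the new optimum, take an optimal schedule of the old instance. By submodularity, there is an $a$ such that deleting the jobs of $S_a$ loses at most $\delta F^*$. Move these jobs to their positions in $S_a$. The resulting schedule $x$ has old value at least $(1-\delta)F^*$. It remains to bound the contribution of $U$ to $F_\rho(x)$.

Let $U'\subseteq U$ be minimal such that the loads of $U'$ and $U$ on $\rho$ coincide once capped at $L_\rho$. Deleting $U\setminus U'$ does not change $F_\rho(x)$. By minimality, each $i\in U'$ runs at some date $\tau_i$ where the load of $U'$ is below $2L_\rho$. Fix a date $\tau$. The jobs of $U'$ that run at $\tau$ and have $\tau_i\le\tau$ all run at the largest of these $\tau_i$, so together they consume less than $2L_\rho$. The same holds for those with $\tau_i>\tau$. The load of $U'$ is thus at most four times its capped load, whence $\sum_{i\in U'}p_ic_{i\rho}\le4F^*$.

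Since $x$ contains $S_a$, submodularity and the stopping rule show that deleting $U'$ lowers $F_\rho$ by at most $\sum_{i\in U'}\delta p_ic_{i\rho}\le4\delta F^*$.
\end{proof}

\subsection{Rounding the instance}

\begin{definition}[rounded instance]
In a \emph{rounded instance} with at most $n$ jobs, each job has a \emph{family} $f$ and a \emph{rank} $b\in\{0,\dots,H-1\}$. The pair $(f,b)$ is its \emph{kind}. A family specifies a rational consumption vector and an integer $q_f\in[2,2K]$. A job of kind $(f,b)$ has processing time $q_f2^b$, and the ends of its window are multiples of $2^b$ in $[0,T]$. There are $O(1)$ families, $H=O(\log n)$, and $T=n^{O(1)}$ is an integer.

A \emph{slot} of kind $(f,b)$ is a subinterval of $[0,T]$ of length $q_f2^b$ that starts at a multiple of $2^b$ and carries the consumption of $f$. A partial schedule is \emph{aligned} if each of its jobs occupies a slot of its own kind. Several jobs may occupy the same slot. The best value of an aligned partial schedule is $F^{al}$.
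\end{definition}

\begin{lemma}\label{lem:round}
Suppose that on rounded instances a partial schedule, aligned or not, of value at least $F^{al}-14\delta W$ can be found in polynomial time. Then on all instances a schedule of value at least $F^*-C\delta W$ can be found in polynomial time, where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
We apply five transformations. None increases $W$, and each adds at most $(k+3)\delta W$ to the additive error.

\emph{1. Tiny consumptions.} Set $c_{i\rho}=0$ whenever $c_{i\rho}<\delta L_\rho/n$. At a given date, let $y$ be the remaining load on $\rho$ and $y'\le\delta L_\rho$ the removed load. Then
\[
0\le\min(L_\rho,y)+y'-\min(L_\rho,y+y')\le\delta(y+y').
\]
So the values of all schedules drop by the same amount, up to $\delta W$.

\emph{2. Directions.} Let $h_i=\max_\rho c_{i\rho}$. Round the consumption vector of job $i$ down to $h_ia$, with a \emph{direction} $a\in\{0,\delta,\dots,1\}^k$. Then delete the jobs of volume below $\delta W/n$. This removes a volume of at most $(k+1)\delta W$.

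A job that still uses resource $\rho$ satisfies $\delta L_\rho/n\le h_i\le L_\rho/\delta$. Link two resources if some job uses both. The connected components are independent instances and are solved separately. Within one component the $h_i$ differ by a factor of at most $(n/\delta^2)^k$ and the volumes by at most $n/\delta$. Hence $p_{max}/p_{min}=n^{O(1)}$.

\emph{3. Heights.} For a direction $a$, let $\Lambda_a=\min\{L_\rho/a_\rho:a_\rho>0\}$. Jobs of this direction satisfy $\delta^2\Lambda_a/n\le h_i\le\Lambda_a$. If $h_i\ge\delta^2\Lambda_a$, round $h_i$ down to a multiple of $\delta^3\Lambda_a$. Otherwise call the job \emph{small} and round $h_i$ down to a multiple of $\delta^3\Lambda_a/n$. This removes at most $\delta W$. Now cut each small job into independent \emph{slices} of height $\delta^3\Lambda_a/n$, with the same direction, processing time and window. Slicing cannot lower the optimum. There remain $O(1)$ consumption vectors and at most $Kn^2$ jobs.

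Given a schedule of the sliced instance, with loads $\mu_\rho$, give each small job the position of one of its slices, uniformly and independently. The resulting load $\ell_\rho(\tau)$ has mean $\mu_\rho(\tau)$ and variance at most $\delta^2L_\rho\mu_\rho(\tau)$. The method of conditional expectations thus finds a choice with
$\sum_\rho\int(\ell_\rho-\mu_\rho)^2/L_\rho\le\delta^2W$.
For all $\ell,\mu\ge0$,
\[
(\ell-L)^+\le(\mu-L)^++\delta\mu+\frac{(\ell-\mu)^2}{\delta L}.
\]
Indeed, if $\mu\ge L/2$, use $|\ell-\mu|\le\delta L/4+(\ell-\mu)^2/(\delta L)$. If $\mu<L/2$ and $\ell>L$, use $\ell-\mu\le2(\ell-\mu)^2/L$. Since $F$ is the total volume minus the overload, this choice loses at most $2\delta W$. From now on $n$ denotes the new bound on the number of jobs.

\emph{4. Horizon.} Truncate every window to length at most $3np_{max}$. A truncated window always contains a position where its job meets no other job and so contributes its whole volume. The optimum is therefore unchanged. After removing the periods covered by no window, the horizon has length at most $3n^2p_{max}$.

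\emph{5. Alignment.} Scale time so that $p_{min}=K$. Give job $i$ the rank $b$ such that $K2^b\le p_i<2K2^b$. Replace $p_i$ by $(\lfloor p_i/2^b\rfloor-1)2^b$, and round the ends of its window inwards to multiples of $2^b$. The instance is now rounded. Every position of an old job contains a slot for the new job, so $F^{al}\ge F^*-2\delta W$. Conversely, every position of a new job extends to a position of the old one.
\end{proof}

In Sections~\ref{sec:tree} to~\ref{sec:plans} a rounded instance is fixed.

\subsection{Decomposing the horizon}\label{sec:tree}

We build a binary tree of intervals from the top down. The root is $[0,T]$, and intervals of length one are leaves. Every other node $u$ is cut at an interior integer $m$, chosen below, into two children $u_1$ and $u_2$. The parent of $u$ is $u^-$.

Node $u$ \emph{owns} the intervals with integer ends that lie in $u$ and have $m$ in their interior. Every slot and every window has exactly one owner. If a window contains a slot, the owner of the window is the owner of the slot or one of its ancestors.

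\paragraph{Batches}
Fix a kind of rank $b$ and processing time $p$. Suppose $u$ owns the windows of $\nu\ge1$ jobs of this kind, and put $g=\lceil\delta\nu\rceil$. Mark the $g$-th, $2g$-th, \dots\ smallest of their release dates, and all multiples of $2^b$ in $[m-p,m)$. Round each release date up to the nearest marked date. Round the due dates down in the symmetric way. The new windows are still owned by $u$. A job whose new window is too short simply stays unscheduled.

A \emph{batch} $e$ is a maximal set of jobs with the same kind and the same new window $I_e$. It contains $n_e$ jobs, each of volume $v_e$. For each kind, at most $3K$ dates are marked on either side of $m$, so $u$ owns at most $9K^2$ batches. It also owns at most $2K$ slots of that kind. Batches and slots are called \emph{items}. Thus every node owns at most $N=O(\log n)$ items.

\paragraph{Choice of the cut}
An item is \emph{open} at $u$ if it is owned by a proper ancestor of $u$ and one of its ends is interior to $u$. The \emph{age} of an item at $u$ is the depth of $u$ minus the depth of its owner. Give each interior integer of $u$ the weight $(3/2)^{\mathrm{depth}(u)}/T$, plus $(3/2)^t$ for each open item of age $t$ that has an end there. Choose $m$ as a weighted median: each side of $m$, excluding $m$, carries at most half of the total weight.

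\begin{lemma}\label{lem:tree}
At every node, the sum of $(3/2)^{\mathrm{age}}$ over the open items is at most $6N$. The tree has $D=O(\log n)$ levels.
\end{lemma}

\begin{proof}
Let $\Phi(u)$ be the total weight at $u$. It is at most $1$ at the root. A child inherits at most half of this weight, receives at most $N$ new ends, and multiplies all weights by $3/2$. So $\Phi(u_j)\le\frac32(\Phi(u)/2+N)$, and $\Phi\le6N$ by induction. An internal node has an interior integer, so $(3/2)^{\mathrm{depth}(u)}\le6NT$.
\end{proof}

\begin{lemma}\label{lem:shrink}
Some aligned partial schedule respects the new windows and has value at least $F^{al}-2\delta W$.
\end{lemma}

\begin{proof}
Take a best aligned partial schedule, and consider the $\nu$ jobs of one kind whose windows are owned by $u$. A job placed across $m$ keeps its slot, because both ends of that slot are marked.

Let $s_1\le s_2\le\cdots$ be the starting times of those jobs that end by $m$. At most $g-1$ release dates are moved past any given date. So at least $l-g+1$ of these jobs have a new release date at most $s_l$. Discard the first $g-1$ slots, and assign the others to these jobs in order of new release dates. Their new due dates exceed $m$ and are met. Treat the jobs that start at or after $m$ symmetrically. At most $2(g-1)\le2\delta\nu$ slots are discarded.
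\end{proof}

\subsection{Stocks}

A \emph{block} of kind $(f,b)$ is a set of jobs of family $f$ with total processing time $q_f2^b$. Run back to back, its jobs produce the same load as one job of kind $(f,b)$. A \emph{stock} is a vector $z$ of nonnegative integers indexed by kinds; it counts jobs, blocks or slots. Let $v_f$ be the volume of a job of kind $(f,0)$, and put
\[
z[f,b]=\sum_{b'\le b}2^{b'}z_{f,b'},\qquad
\dft(z',z)=\sum_fv_f\max_b\,\bigl(z'[f,b]-z[f,b]\bigr)^+ .
\]
A \emph{dummy} is an artificial job with window $[0,T]$.

\begin{lemma}\label{lem:merge}
Given disjoint blocks with stock $z$, one can form disjoint blocks with stock $z'$ from their jobs and from dummies of total volume $\dft(z',z)$.
\end{lemma}

\begin{proof}
For each $f$, add $\max_b(z'[f,b]-z[f,b])^+$ dummies of rank $0$, so that $z[f,b]\ge z'[f,b]$ for all $b$. Go through the ranks in increasing order. At rank $b$, set $z'_{f,b}$ blocks aside and pair the others into blocks of rank $b+1$. By induction, the number of blocks available at rank $b$ is $\lfloor(z[f,b]-z'[f,b-1])/2^b\rfloor$, where $z'[f,-1]=0$. This number is at least $z'_{f,b}$.
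\end{proof}

A stock $z$ is \emph{compact} if for each $f$ there is a power of two $\eta\in[1,n2^H]$ such that all $z[f,b]$ belong to $\{0,\eta,\dots,2KD\eta\}$.

\begin{lemma}\label{lem:compact}
There are $n^{O(1)}$ compact stocks. For every stock $z$ of at most $n$ jobs, there is a compact stock $\hat z$ such that, for all $f$ and $b$,
\[
z[f,b]\le\hat z[f,b]\le z[f,b]+\frac{\delta}{D}\,z[f,H-1].
\]
\end{lemma}

\begin{proof}
The sequence $(z[f,b])_b$ is nondecreasing. Given $f$ and $\eta$, it has at most $\binom{2KD+H}{H}\le2^{2KD+H}=n^{O(1)}$ possible values.

For the second claim, take the least power of two $\eta\ge1$ with $z[f,H-1]\le2KD\eta$, and put $\hat z[f,b]=\eta\lceil z[f,b]/\eta\rceil$. Either $\eta=1$ and nothing changes, or $\eta<\delta z[f,H-1]/D$. These numbers define a stock provided that the increment at rank $b$ is a multiple of $2^b$. This is clear if $2^b\le\eta$. If $2^b>\eta$, the increment of $z$ is a multiple of $\eta$, so rounding preserves it.
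\end{proof}

\subsection{Plans}\label{sec:plans}

For an internal node $u$, let $E(u)$ be the set of batches owned by $u$ or open at $u$. At the root, $E(u^-)$ is taken to be empty. A batch open at $u$ belongs to $E(u^-)$. The window of any other batch of $E(u^-)$ either contains $u$ or misses its interior.

A plan describes approximately how jobs are handed down the tree. Jobs are counted batch by batch until their window contains the current node. From then on they are part of a common stock.

\begin{definition}[plan]
A \emph{plan} consists of:
\begin{itemize}
\item[-] for each non-root node $u$, a compact stock $z(u)$;
\item[-] for each non-root node $u$ and each $e\in E(u^-)$, of age $t$ at $u$, an \emph{allotment}
\[
\alpha_e(u)\in\{\lfloor j\delta n_e2^{-t}\rfloor:j=0,\dots,K2^t\};
\]
\item[-] for each internal node $u$, a number $y_\sigma=\lceil j_\sigma\eta_u/v_\sigma\rceil\le n$ of \emph{copies} of each slot $\sigma$ that it owns. Here $v_\sigma$ is the volume of $\sigma$, the $j_\sigma$ are nonnegative integers of sum at most $KN$, and $\eta_u=2^{-l}W/(KN)$ for some integer $0\le l\le\lceil\log_2(KT)\rceil$.
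\end{itemize}
By convention $z(u)=0$ at the root, and $\alpha_e(u)=n_e$ if $u$ owns $e$.
\end{definition}

A plan may promise more jobs than exist, and it pays for the missing volume. Let $u$ be an internal node. For $e\in E(u)$, put $\lambda_e=\alpha_e(u)-\alpha_e(u_1)-\alpha_e(u_2)$. Batch $e$ offers $\lambda_e^+$ jobs. Each of them can be matched to a copy of a slot of its kind that is owned by $u$ and lies in $I_e$. Let $s(u)$ be the stock of copies left unmatched by a maximum matching. With $\mathbf1_e$ the stock of one job of $e$, define
\begin{align*}
S(u)&=z(u)+\sum_{e\in E(u^-),\;I_e\supseteq u}\alpha_e(u)\mathbf1_e,\\
\pen(u)&=\sum_{e\in E(u)}\lambda_e^-v_e+\dft\bigl(z(u_1)+z(u_2)+s(u),\,S(u)\bigr).
\end{align*}
The \emph{value} of the plan is $F(y)-\sum_u\pen(u)$, where $F(y)$ is the objective value of the load formed by all copies of slots.

\begin{lemma}\label{lem:sound}
A plan can be turned in polynomial time into a partial schedule of at least the same value.
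\end{lemma}

\begin{proof}
Proceed from the root. Each node $u$ receives blocks with stock $z(u)$ whose jobs have windows containing $u$. For each $e\in E(u^-)$ it also receives $\alpha_e(u)$ jobs, each being a job of $e$ or a dummy of the same kind. It holds in addition the batches that it owns.

Let $u$ be internal. For each $e\in E(u)$, create $\lambda_e^-$ dummies, pass the allotments to the children, and use the remaining $\lambda_e^+$ jobs to fill the matched copies. The received blocks, together with the received jobs of the batches with $I_e\supseteq u$, have stock $S(u)$. By Lemma~\ref{lem:merge}, regroup them into blocks with stock $z(u_1)+z(u_2)+s(u)$. Pass the first two parts to the children and fill the unmatched copies with the third. This is feasible because all windows involved contain $u$.

In the end every copy is filled exactly and no job is used twice. The dummies are polynomially many and have total volume $\sum_u\pen(u)$. Delete them.
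\end{proof}

\begin{lemma}\label{lem:complete}
Some plan has value at least $F^{al}-14\delta W$.
\end{lemma}

\begin{proof}
Start from the partial schedule of Lemma~\ref{lem:shrink}.

\emph{Copies.} Let $y^*_\sigma$ be the number of jobs in slot $\sigma$. Let $V_u$ be the volume placed in the slots owned by $u$. Choose the least allowed $\eta_u$ with $V_u\le KN\eta_u$, and put $j_\sigma=\lfloor y^*_\sigma v_\sigma/\eta_u\rfloor$. Then $y_\sigma\le y^*_\sigma$, and the volume lost at $u$ is at most $N\eta_u\le2\delta V_u+\delta W/T$. There are fewer than $T$ internal nodes, so $F(y)\ge F^{al}-5\delta W$.

\emph{Allotments.} Let $n_e(u)$ be the number of jobs of $e$ placed inside $u$. For $e\in E(u^-)$ of age $t$ at $u$, let $\alpha_e(u)$ be the largest allowed value not above $n_e(u)$. The error $\Delta_e(u)=n_e(u)-\alpha_e(u)$ is at most $\delta n_e2^{-t}$. A batch belongs to $E(\cdot)$ for at most two nodes of each depth, so at most four nodes $u$ arise for each $t\ge1$. Hence
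\begin{equation}\label{eq:err}
\sum_u\sum_{e\in E(u^-)}\Delta_e(u)v_e\le4\delta W.
\end{equation}
Put $\Delta_e(u)=0$ if $u$ owns $e$.

\emph{Stocks.} Let $Z(u)$ be the set of jobs placed inside $u$ whose batch is owned by a proper ancestor of $u$ and is not open at $u$. We use the same symbol for its stock. Let $z^*(u)$ be the stock of the jobs of $Z(u^-)$ placed inside $u$, with $z^*(u)=0$ at the root. Let $s^*(u)$ be the stock of the jobs of $Z(u)$ placed in slots owned by $u$. Then, for internal $u$,
\begin{equation}\label{eq:flow}
z^*(u)+\sum_{e\in E(u^-),\;I_e\supseteq u}n_e(u)\mathbf1_e\;=\;Z(u)\;=\;z^*(u_1)+z^*(u_2)+s^*(u).
\end{equation}
Let $z(u)$ be the rounding of $z^*(u)$ given by Lemma~\ref{lem:compact}.

\emph{Penalties.} For $e\in E(u)$, let $m_e=n_e(u)-n_e(u_1)-n_e(u_2)$ be the number of its jobs in slots owned by $u$. Then $\lambda_e\ge m_e-\Delta_e(u)$. Thus $\lambda_e^-\le\Delta_e(u)$, and batch $e$ can serve all but at most $\Delta_e(u)$ of these $m_e$ positions. Every other job in a slot owned by $u$ belongs to $Z(u)$. Since $y\le y^*$, it follows that
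\[
s(u)\le s^*(u)+\sum_{e\in E(u)}\Delta_e(u)\mathbf1_e .
\]
Compare now with \eqref{eq:flow}, and let $b_e$ be the rank of $e$. For all $f$ and $b$, with sums restricted to the batches of family $f$,
\begin{align*}
S(u)[f,b]&\ge Z(u)[f,b]-\sum_{e\in E(u^-),\;I_e\supseteq u}\Delta_e(u)2^{b_e},\\
\bigl(z(u_1)+z(u_2)+s(u)\bigr)[f,b]&\le Z(u)[f,b]+\sum_{e\in E(u)}\Delta_e(u)2^{b_e}+\frac\delta D\,Z(u)[f,H-1].
\end{align*}
Therefore
\[
\pen(u)\le2\sum_{e\in E(u^-)}\Delta_e(u)v_e+\frac\delta D\sum_{i\in Z(u)}v_i .
\]
A job belongs to at most $D$ sets $Z(u)$. With \eqref{eq:err}, the penalties sum to at most $9\delta W$.
\end{proof}

\subsection{Algorithm}

\begin{lemma}\label{lem:dp}
On a rounded instance, a plan of maximum value can be computed in polynomial time.
\end{lemma}

\begin{proof}
The \emph{state} of a node $u$ consists of $z(u)$, its allotments, and the load created on $u$ by the copies of slots owned by its proper ancestors. Given the state of an internal node, a \emph{transition} chooses its copies and the stocks and allotments of its children. This determines $\pen(u)$ and the states of both children. The state of a leaf determines its contribution to $F(y)$. We can therefore list the reachable states from the top down and optimize from the bottom up. It remains to count states and transitions.

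There are polynomially many stocks by Lemma~\ref{lem:compact}. The copies at one node can be chosen in $O(\log n)2^{KN+N}$ ways.

Let $t_e$ be the age at $u^-$ of $e\in E(u^-)$. Lemma~\ref{lem:tree} gives $\sum_e(3/2)^{t_e}\le7N$. Since $\max(1,t)\le(3/2)^t$ for all integers $t\ge0$, the number of allotment vectors at $u$ is at most
\[
\prod_e(K2^{t_e+1}+1)\le\prod_e4K\,2^{t_e}\le(8K)^{7N}.
\]

The inherited load on $u$ comes from slots that contain $u$ and from slots open at $u$. The first part is described by one integer at most $nND$ per family. For the second, let $a_t$ be the number of open slots of age $t\ge1$. They are all owned by the same ancestor. By Lemma~\ref{lem:tree}, $\sum_tta_t\le6N$, and only $O(\log N)$ of the $a_t$ are nonzero. For each such $t$, there are $O(\log n)$ choices for the unit $\eta$ of that ancestor. The number of choices for the $j_\sigma$ of these slots is
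\[
\binom{KN+a_t}{a_t}\le2^{ta_t}(1-2^{-t})^{-KN}\le2^{ta_t}4^{KN2^{-t}}.
\]
Here we used $\binom{A+a}{a}\xi^a(1-\xi)^A\le1$, and $1-\xi\ge4^{-\xi}$ on $[0,1/2]$. The product over $t$ is at most $O(\log n)^{O(\log N)}2^{6N}4^{KN}$. As $N=O(\log n)$, all these bounds are polynomial.
\end{proof}

\begin{theorem}\label{th:ptas}
Fix $k\ge1$ and $\varepsilon>0$. For instances with $k$ resources, time windows and no precedence constraints, a schedule of value at least $(1-\varepsilon)F^*$ can be computed in deterministic polynomial time. In particular, $L|r_i,d_i|F$ admits a PTAS.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:kernel} to each resource in turn, with a parameter $\delta_1\le\varepsilon/(10k)$. The new instance has optimum at least $(1-\varepsilon/2)F^*$ and volume $W\le kF^*/\delta_1^2$. Lemmas~\ref{lem:sound}, \ref{lem:complete} and~\ref{lem:dp} provide the algorithm required in Lemma~\ref{lem:round}. Use it with $\delta\le\varepsilon\delta_1^2/(2Ck)$, so that the additive error is at most $\varepsilon F^*/2$. Restoring the consumptions that were set to zero cannot lower the value.
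\end{proof}

\section{Further approximable special cases}\label{sec:further}

From here on there is one resource, all processing times equal one, and starting times are integers. In this section we assume that the instance is feasible and that $M\le n$. If $M>n$, running the jobs one at a time is optimal.

\begin{proposition}\label{prop:chains}
$L|chains,C_{max}\le M,p_i=1|F$ has a polynomial algorithm with ratio $1-1/\ee$. This remains true if each job is restricted to a window within $[0,M]$, with $M$ polynomially bounded.
\end{proposition}

\begin{proof}
Use a variable $y_{i\tau}\ge0$ for each allowed starting time $\tau$ of job $i$, with $\sum_\tau y_{i\tau}=1$. For each arc $(i,i')$ and each $\tau$, require $\sum_{\tau'\le\tau}y_{i'\tau'}\le\sum_{\tau'<\tau}y_{i\tau'}$. Maximize $\sum_\tau z_\tau$ subject to $z_\tau\le L$ and $z_\tau\le\sum_ic_iy_{i\tau}$. This linear program is a relaxation.

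For each chain, draw an independent uniform $\theta\in(0,1]$, and start each of its jobs $i$ at the first $\tau$ with $\sum_{\tau'\le\tau}y_{i\tau'}\ge\theta$. The schedule is feasible, and $i$ starts at $\tau$ with probability $y_{i\tau}$. Let $X_{\kappa\tau}\in[0,L]$ be the load of chain $\kappa$ at $\tau$. Then
\[
F\ge\sum_\tau L\Bigl(1-\prod_\kappa(1-X_{\kappa\tau}/L)\Bigr).
\]
The right side has expectation at least $\sum_\tau L(1-\ee^{-z_\tau/L})\ge(1-1/\ee)\sum_\tau z_\tau$. Each chain has polynomially many outcomes, so the method of conditional expectations applies.
\end{proof}

\begin{corollary}\label{cor:tree}
$L|in\text{-}tree,C_{max}\le M,p_i=1|F$ has a polynomial algorithm with ratio $(1-1/\ee)/(1+\log_2n)$.
\end{corollary}

\begin{proof}
For each job with predecessors, select the incoming arc from its largest subtree. The \emph{class} of a job is the number of unselected arcs on its path to the root, which is at most $\log_2n$. Each class is a union of independent chains. Apply Proposition~\ref{prop:chains} to one class, keeping each job between its earliest and latest starting times in the whole tree. Complete the schedule by starting higher classes as early as possible and lower classes as late as possible. Since $F$ is subadditive, the best class gives the stated ratio.
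\end{proof}

\section{Inapproximability results}\label{sec:hardness}

In this section $L=1$ and $c_i\in\{0,1\}$. Thus $F$ counts the \emph{busy} time steps, those with positive load. The auxiliary symbols of Section~\ref{sec:ptas} are reused with new meanings.

\subsection{Two intermediate problems}

Let $q\ge3$ be prime. A \emph{system} consists of a set $V$ of variables, partitioned into $V_1,\dots,V_q$, and a list of constraints $e=((v_1,a_1),\dots,(v_q,a_q))$ with $v_i\in V_i$ and $a_i\in\Z_q$. For a labeling $\xi:V\to\Z_q$, put $\xi(e)=(\xi(v_i)+a_i)_{i=1}^q$. The constraint is \emph{rainbow} if these $q$ values are distinct.

Let $\mathcal C=\{(a+bi)_{i=1}^q:a,b\in\Z_q\}$. This subgroup of $\Z_q^q$ is balanced and pairwise independent. For this subgroup, Chan's theorem \cite[Theorem~1.1]{Chan}, whose instances are partite as above, reads as follows. For every fixed $\eta>0$, it is $NP$-hard to distinguish systems where some labeling has $\xi(e)\in\mathcal C$ for at least a fraction $1-\eta$ of the constraints from systems where every labeling does so for at most a fraction $q^{2-q}+\eta$. (Weights on constraints are simulated by repetition.)

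\begin{lemma}\label{lem:gap}
For every fixed prime $q\ge3$, it is $NP$-hard to distinguish the following cases.
\begin{itemize}
\item[] \textup{(Yes)} Some labeling makes at least a fraction $1-2/q$ of the constraints rainbow.
\item[] \textup{(No)} For all integers $\mu<q$, all sets $Y_v\subseteq\Z_q$ of size at most $\mu$ and all $z\in\Z_q$, at least a fraction $(1-1/q)(1-\mu/q)^q$ of the constraints satisfy $z\notin\bigcup_i(Y_{v_i}+a_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\eta=q^{-2q}$. Replace each constraint by the $q^2$ constraints obtained by adding an element of $\mathcal C$ to $(a_i)_i$. A fraction $1-1/q$ of the elements of $\mathcal C$ have distinct entries, which gives the first case.

In the second case, let $e$ be a random constraint. Adding a constant to the labels in each $V_i$ shows that, for every $\xi$, each of the $q^{q-2}$ cosets of $\mathcal C$ contains $\xi(e)$ with probability at most $q^{2-q}+\eta$. So $\xi(e)\in\mathcal C$ with probability at least $q^{2-q}-q^{q-2}\eta\ge q^{2-q}(1-1/q)$. Moreover $\xi(e)$ is uniform within its coset. Hence
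\[
\Pr[\xi(e)=(z,\dots,z)]\ge q^{-q}(1-1/q).
\]
Enlarge each $Y_v$ to size $\mu$, and choose the $\xi(v)$ independently and uniformly outside $Y_v$. For a given constraint, $\xi(e)=(z,\dots,z)$ has probability $(q-\mu)^{-q}$ if $z\notin\bigcup_i(Y_{v_i}+a_i)$, and probability zero otherwise. The claim follows.
\end{proof}

\begin{definition}[rotation problem]
An instance consists of positive integers $P$ and $S$ written in unary, and a rooted forest whose roots have depth $1$ and whose leaves all have depth $D$. Each depth has its own set of \emph{circles}, which are copies of $\Z_P$. There is at least one circle in total. Each node has a \emph{pattern}, which is a set of points on the circles of its depth.

A solution gives each node $w$ a \emph{shift} $s(w)\in\{0,\dots,S\}$, nondecreasing from parent to child. Node $w$ \emph{covers} its pattern rotated by $s(w)$. The value of the solution is the fraction of all points that are covered.
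\end{definition}

\begin{lemma}\label{lem:rotation}
Fix $\varepsilon\in(0,1)$. A rotation instance with optimum $\nu^*$ can be turned in polynomial time into a leveling instance with an out-forest precedence graph such that $|F^*/M-\nu^*|\le3\varepsilon$. If $D=1$, the precedence graph consists of chains.
\end{lemma}

\begin{proof}
Let $n_0$ be the number of nodes. Take $R=\lceil n_0S/\varepsilon\rceil$, and let $\Lambda$ be the least multiple of $P$ with $\Lambda\ge(S+D)/\varepsilon$. Time is divided into $D$ consecutive \emph{zones}, followed by $S$ further steps; this defines $M$. Zone $g$ consists of one step followed by $R$ \emph{rounds}. A round has one \emph{segment} of $\Lambda$ steps for each circle of depth $g$.

A node of depth $g$ becomes a chain with one job for each step of zone $g$. This chain precedes the chains of its children. The job for step $\tau\in\{0,\dots,\Lambda-1\}$ of a segment has consumption one if the pattern of the node contains the point $\tau\bmod P$ of the corresponding circle. All other jobs have consumption zero. A schedule is feasible exactly when each job is delayed from its own step by an amount in $\{0,\dots,S\}$ and delays never decrease along an arc.

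Call a round \emph{clean} if, for each node, all its jobs in that round have the same delay. In a clean round, a step $\tau\ge S$ of a segment is busy if and only if the point $\tau\bmod P$ is covered when these delays are used as shifts. So the busy fraction of the segment is within $\varepsilon$ of the covered fraction of its circle. Only $D+S\le\varepsilon M$ steps lie outside the segments.

Using optimal shifts as delays makes every round clean, and gives $F^*\ge(\nu^*-2\varepsilon)M$. Conversely, consider any schedule. Each node changes its delay at most $S$ times, so each zone has at most $\varepsilon R$ rounds that are not clean. In each zone with circles, take the delays of the clean round that covers the most points. In the other zones, take the delay of the only job of each node. These delays form a solution of the rotation problem, whence $F\le(\nu^*+3\varepsilon)M$.
\end{proof}

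\subsection{Chains}

\begin{theorem}\label{th:chains}
For every fixed $\varepsilon\in(0,1/6)$, it is $NP$-hard to distinguish $F^*\ge(1-\varepsilon)M$ from $F^*\le(1-1/\ee+\varepsilon)M$ in $L1|chains,C_{max}\le M,p_i=1,c_i\in\{0,1\}|F$. Hence no polynomial algorithm has a constant ratio above $1-1/\ee$, unless $P=NP$.
\end{theorem}

\begin{proof}
Given a system from Lemma~\ref{lem:gap}, take $D=1$, $P=q$ and $S=q-1$. There is one node per variable and one circle per constraint. On the circle of $((v_i,a_i))_i$, the pattern of $v_i$ is the point $a_i$. Shifts are then labelings. The optimum is at least $1-2/q$ in the Yes case and, taking $\mu=1$, at most $1-(1-1/q)^{q+1}$ in the No case. Take $q$ large and apply Lemma~\ref{lem:rotation} with a small enough parameter.
\end{proof}

\subsection{In-trees}

We compose a system with itself $h$ times, storing the $m$-th label in the $m$-th digit of the shift. The gap grows if a node inherits the coarse digits from its ancestors. A node can always change those digits by increasing its shift, but this spends part of the bounded slack $S$. We repeat the choices of fine digits so many times that the coarse digits must stay put during most of them.

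\paragraph{Construction}
Fix $\varepsilon\in(0,1/6)$. Choose the following constants in order:
\begin{itemize}
\item[-] $\mu=\lceil1/\varepsilon\rceil$ and $\gamma=4^{-\mu}/2$;
\item[-] an integer $h$ with $(1-\gamma)^h\le\varepsilon$;
\item[-] a prime $q\ge\max(2\mu,h/\varepsilon)$, so that $(1-1/q)(1-\mu/q)^q\ge\gamma$;
\item[-] a multiple $B$ of $q$ with $B\ge h(h+1)q^{h+1}/\varepsilon$.
\end{itemize}
Put $P=B^h$, $S=hqB^{h-1}$, and $u_m=B^{h-m}$ for $1\le m\le h$. Let $\Gamma$ be the complete $B$-ary tree with levels $1,\dots,h$. Number its vertices $1,\dots,D$ in preorder, and let $\lambda(g)$ be the level of vertex $g$. Note that $S=\sum_gq\,u_{\lambda(g)}$.

Take a system from Lemma~\ref{lem:gap}. An \emph{occurrence} is a pair formed by a constraint and an index in $\{1,\dots,q\}$; it designates one variable. The nodes of depth $g$ in the rotation instance are the words $w=(w_1,\dots,w_g)\in V^g$, for $1\le g\le D$. The ancestors of a word are its prefixes.

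Depth $g$ has circles only if $g$ is a leaf of $\Gamma$. In that case, let $g_1<\dots<g_h=g$ be the path from the root of $\Gamma$ to $g$. There is one circle for each choice of constraints $e_1,\dots,e_h$ and of one occurrence for every vertex of $\Gamma$ outside this path. All leaves of $\Gamma$ thus have equally many circles.

Fix such a circle, and write $e_m=((v^m_i,a^m_i))_i$. For $\mathbf i=(i_1,\dots,i_h)\in\{1,\dots,q\}^h$, let $w(\mathbf i)$ be the following word of length $g$. Its letter in position $g_m$ is $v^m_{i_m}$, and its other letters are designated by the chosen occurrences. On this circle, the pattern of $w(\mathbf i)$ is
\[
\bigl\{t\in\Z_P:\ \lfloor t/u_m\rfloor\equiv a^m_{i_m}\pmod q\ \text{ for }m=1,\dots,h\bigr\}.
\]
This is well defined because $q$ divides $P/u_m$. No other node has a point on this circle. Since $D$ is a constant, the instance has polynomial size.

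\begin{lemma}\label{lem:yes}
In the Yes case, $\nu^*\ge1-3\varepsilon$.
\end{lemma}

\begin{proof}
Let $\xi$ be the labeling of Lemma~\ref{lem:gap}, with values in $\{0,\dots,q-1\}$. For a word $w$ of length $g$, define $s(w)$ as a sum over $g'\le g$. The term for $g'$ is $\xi(w_{g'})u_{\lambda(g')}$ if $g'$ lies on the path from the root of $\Gamma$ to $g$, and $q\,u_{\lambda(g')}$ otherwise. In a preorder traversal, a vertex that has left the current path never returns to it. So no term decreases when the word is extended, and $s\le S$.

At a leaf $g$ we have $s(w)=s_g+\sum_m\xi(w_{g_m})u_m$, where $s_g$ depends only on $g$. Take a random point $t$ on a random circle of depth $g$. Let $t_1,\dots,t_h$ be the base-$B$ digits of $(t-s_g)\bmod P$, most significant first. With probability at least $1-2h/q-hq/B\ge1-3\varepsilon$, every $e_m$ is rainbow and every $t_m$ is at least $q$. In that event, choose $i_m$ with $\xi(v^m_{i_m})+a^m_{i_m}\equiv t_m\pmod q$. Then $(t-s(w(\mathbf i)))\bmod P$ has digits $t_m-\xi(v^m_{i_m})\equiv a^m_{i_m}$, so $w(\mathbf i)$ covers $t$.
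\end{proof}

\begin{lemma}\label{lem:no}
In the No case, $\nu^*\le3\varepsilon$.
\end{lemma}

\begin{proof}
Fix a solution. Draw a uniform leaf $g$ of $\Gamma$ and a uniform circle of depth $g$. Draw independent uniform $\theta\in\{0,\dots,P-1\}$ and $z_1,\dots,z_h\in\{0,\dots,q-1\}$. The point $t=\theta+\sum_mz_mu_m$ is uniform on the circle, so it suffices to bound the probability that it is covered.

Let $s(\mathbf i)$ be the shift of $w(\mathbf i)$. For $m<h$, let $s_m(\mathbf i)$ be the shift of its prefix of length $g_{m+1}-1$, and let $s_h(\mathbf i)=s(\mathbf i)$. Thus $s_m(\mathbf i)$ does not depend on $e_l$ or $i_l$ for $l>m$. Because $q$ divides $B$, the node $w(\mathbf i)$ covers $t$ if and only if, for all $m$,
\begin{equation}\label{eq:true}
z_m+\Bigl\lfloor\frac{\theta-s(\mathbf i)+\sum_{l>m}z_lu_l}{u_m}\Bigr\rfloor\equiv a^m_{i_m}\pmod q .
\end{equation}
We compare this with the condition
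\begin{equation}\label{eq:ideal}
z_m+\Bigl\lfloor\frac{\theta-s_m(\mathbf i)}{u_m}\Bigr\rfloor\equiv a^m_{i_m}\pmod q .
\end{equation}

\emph{The two conditions rarely differ.} They coincide for $m=h$, so let $m<h$. Draw $\mathbf i$ uniformly as well. Given $g$, the letters of $w(\mathbf i)$ are independent, and each is the variable of a uniform occurrence. We may therefore view $w(\mathbf i)$ as the prefix of a random word of length $D$ that is independent of $g$. Along that word the shift increases by at most $S$ in total.

The subtrees of the $B^m$ vertices of level $m+1$ occupy disjoint intervals of the preorder, and $g_{m+1}$ is uniform among these vertices. The difference $s(\mathbf i)-s_m(\mathbf i)$ is at most the sum of the increments of the shift at the positions in the subtree of $g_{m+1}$. Hence
\[
\mathbb E[s(\mathbf i)-s_m(\mathbf i)]\le S/B^m=hq\,u_m/B .
\]
Also $\sum_{l>m}z_lu_l\le q\,u_m/B$. For integers $y$ and $y'$ independent of $\theta$, the floors of $(\theta+y)/u_m$ and $(\theta+y')/u_m$ differ with probability at most $|y-y'|/u_m$. So the floors in \eqref{eq:true} and \eqref{eq:ideal} differ with probability at most $(h+1)q/B$ for a random $\mathbf i$. Summing over all $m$ and all $q^h$ tuples, the two conditions agree for every $m$ and $\mathbf i$, except with probability at most $h(h+1)q^{h+1}/B\le\varepsilon$.

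\emph{Condition \eqref{eq:ideal} is rarely met for all $m$.} Fix $g$, the occurrences and $\theta$. Reveal the independent pairs $(e_m,z_m)$ in order. Call $(i_1,\dots,i_m)$ \emph{alive} if it satisfies \eqref{eq:ideal} at indices $1,\dots,m$. Let $X_m$ be the number of alive tuples of length $m$, with $X_0=1$.

Just before step $m$, each alive tuple of length $m-1$ defines a labeling $\xi$ of $V$, as follows. The prefix that determines $s_m$ is known except for its letter in position $g_m$. Insert $v$ there, and let $\xi(v)=-\lfloor(\theta-s_m)/u_m\rfloor\bmod q$. The extension of the tuple by $i$ is alive exactly when $\xi(v^m_i)+a^m_i\equiv z_m$. Each of the $q$ extensions is alive with probability $1/q$, so $(X_m)$ is a nonnegative martingale. By the maximal inequality, it ever exceeds $\mu$ with probability at most $1/\mu\le\varepsilon$.

If $X_{m-1}\le\mu$, let $Y_v$ be the set of labels that the alive tuples give to $v$. Lemma~\ref{lem:gap} then shows that $X_m=0$ with conditional probability at least $\gamma$. So $1\le X_m\le\mu$ holds for all $m$ with probability at most $(1-\gamma)^h\le\varepsilon$. Therefore $\Pr[X_h\ge1]\le2\varepsilon$, and $t$ is covered with probability at most $3\varepsilon$.
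\end{proof}

\begin{theorem}\label{th:tree}
For every fixed $\varepsilon\in(0,1/2)$, it is $NP$-hard to distinguish $F^*\ge(1-\varepsilon)M$ from $F^*\le\varepsilon M$ in $L1|in\text{-}tree,C_{max}\le M,p_i=1,c_i\in\{0,1\}|F$. Hence no polynomial algorithm has a positive constant ratio, unless $P=NP$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:gap} to~\ref{lem:no}, used with the parameter $\varepsilon/7$, give the gap between $(1-6\varepsilon/7)M$ and $(6\varepsilon/7)M$ for out-forests, with $M\ge7/\varepsilon$. Add one job of zero consumption before all others and increase $M$ by one. This gives an out-tree and lowers $F^*/M$ by at most $\varepsilon/7$. Reversing time turns it into an in-tree.
\end{proof}

\begin{remark}
Zero consumptions are not essential when $L$ is part of the input. Take $L\ge n/\varepsilon$, and replace the consumptions $0$ and $1$ by $1$ and $L$. A schedule of old value $F$ then has a value between $LF$ and $L(F+\varepsilon)$. So both bounds on the ratio also hold with $c_i\in\{1,L\}$.
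\end{remark}

\begin{remark}\label{rem:cut}
The number of resources must be bounded in Theorem~\ref{th:ptas}. Given a graph with edge set $E$, take one unit job with window $[0,2]$ per vertex. For each edge, take a resource of level one, of which both endpoints use one unit. Then $F$ equals $|E|$ plus the size of the cut defined by the schedule. A maximum cut has size at least $|E|/2$, so a PTAS would give one for Max-Cut and imply $P=NP$ \cite{Hastad}.
\end{remark}

\section{Summary of results}\label{sec:summary}

Table~\ref{tab:summary} lists the guarantees. A fully polynomial scheme (FPTAS) for time windows is excluded by the strong $NP$-hardness shown in \cite{BBCE}. The last three rows concern one resource and a makespan deadline.

\begin{table}[h]
\centering\small
\caption{Approximability of the maximization of $F$}\label{tab:summary}
\begin{tabular}{|l|l|l|}
\hline
Constraints & In polynomial time & Excluded unless $P=NP$\\\hline\hline
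$r_i,d_i$, fixed $k$ & PTAS (Th.~\ref{th:ptas}) & FPTAS \cite{BBCE}\\\hline
$r_i,d_i$, $k$ in the input & -- & PTAS (Remark~\ref{rem:cut})\\\hline
chains, $p_i=1$ & $1-1/\ee$ (Prop.~\ref{prop:chains}) & $1-1/\ee+\varepsilon$ (Th.~\ref{th:chains})\\\hline
in-tree, $p_i=1$ & $\Omega(1/\log n)$ (Cor.~\ref{cor:tree}) & any constant (Th.~\ref{th:tree})\\\hline
in-tree, $p_i=c_i=1$ & exact \cite{BBCE} & --\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Time windows, chains and in-trees all make resource leveling strongly $NP$-hard, but approximation separates them if $P\ne NP$. Time windows admit a PTAS for any fixed number of resources. For unit-time jobs on one resource, chains have the threshold $1-1/\ee$ and in-trees have no constant ratio.

Three questions remain. The degree of the running time in Theorem~\ref{th:ptas} grows quickly with $k$ and $1/\varepsilon$, and we do not know whether it can be made independent of $\varepsilon$. For in-trees, the right order of the ratio lies somewhere between $1/\log n$ and the constants excluded here. Finally, the scheme relies on levels that are constant in time, and it would be useful to know which resource calendars still allow one.

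\begin{thebibliography}{99}\small
\bibitem{AGTW} A. Armbruster, F. Grandoni, A. Tinguely, A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.
\bibitem{BBFNS} A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, B. Schieber. A unified approach to approximating resource allocation and scheduling. \emph{J. ACM} 48, 2001.
\bibitem{BBCE} P. Bendotti, L. Brunod Indrigo, P. Chr\'etienne, B. Escoffier. Resource leveling: Complexity of a UET two-processor scheduling variant and related problems. arXiv:2406.08104, 2024.
\bibitem{BBCE2} P. Bendotti, L. Brunod Indrigo, P. Chr\'etienne, B. Escoffier. Approximation results on resource leveling problems. \emph{Theoretical Computer Science}, 2025.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al, J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.} 40, 2011.
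\bibitem{Chan} S. O. Chan. Approximation resistance from pairwise-independent subgroups. \emph{J. ACM} 63, 2016.
\bibitem{CK} C. Chekuri, S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM J. Comput.} 35, 2005.
\bibitem{CKK} M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, A. Shekhovtsov. A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.
\bibitem{FL} W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica} 1, 1981.
\bibitem{GW} M. X. Goemans, D. P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. \emph{SIAM J. Discrete Math.} 7, 1994.
\bibitem{GK} P. Gy\"orgyi, T. Kis. A common approximation framework for the early work, the late work, and resource leveling problems with unit time jobs. arXiv:1909.11086, 2019.
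\bibitem{HK} E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. \emph{STOC}, 2003.
\bibitem{Hastad} J. H\aa stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.
\bibitem{LLW} F.-H. Liu, H.-H. Liu, P. W. H. Wong. Non-preemptive scheduling in a smart grid model and its implications on machine minimization. arXiv:1602.06659, 2016.
\bibitem{LMS} D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. \emph{SODA}, 2011.
\bibitem{NZ} K. Neumann, J. Zimmermann. Resource levelling for projects with schedule-dependent time windows. \emph{European J. Oper. Res.} 117, 1999.
\bibitem{RS} N. Robertson, P. D. Seymour. Graph minors XIII: The disjoint paths problem. \emph{J. Combin. Theory Ser. B} 63, 1995.
\end{thebibliography}

\end{document}
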